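# Asymptotic Normality of Minimum-Distance Matching and Multivariate Concomitants in Three or More Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multivariate concomitants estimate of a distribution function moves $n$ simulated covariate vectors to $n$ design points, using the matching that minimizes the sum of Euclidean distances. We find its asymptotic variance and prove that it is asymptotically normal about its mean given the design. We assume $d\ge3$ covariates with a positive Lipschitz density $f$ on a cube, and a continuously differentiable model. The design is a midpoint grid, a stratified sample or an independent sample, transformed by a smooth map that meets the faces at right angles. The result follows from a linearization theorem for smooth sums over the matched pairs. Although the cost is neither smooth nor strictly convex, the influence function solves a linear elliptic equation. For the independent design its coefficient is $f^{1-1/d}$, in place of the coefficient $f$ associated with squared distances. We also show that the mean $p$th power of the matched distances is $O(n^{-p/d})$ for every $p\ge1$.

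2020 *Mathematics Subject Classification: 65C05, 60F05, 49Q22*

**Keywords:** Concomitants, Optimal Matching, Quasi-Monte Carlo, Stochastic Homogenization

## 1. Introduction

Suppose that a simulation produces independent copies $(X_i,Y_i)$, $i=1,\ldots,n$, of

$$Y=S(X)+\epsilon, \tag{1.1}$$

where $S$ is a known function and $X\in\mathbf R^d$ has a known density $f$. The residual $\epsilon$ may depend on $X$. To estimate $F_Y$, Hesterberg proposed taking design points $Z_j=\mathbf G(U_j)$, where the $U_j$ are spread evenly over the unit cube and $\mathbf G$ carries the uniform distribution to $f$. One chooses the permutation $\pi$ that minimizes

$$\sum_{i=1}^n|X_i-Z_{\pi(i)}| \tag{1.2}$$

and reports

$$\hat F_Y(a)=n^{-1}\sum_{i=1}^n I\big(S(Z_{\pi(i)})+\epsilon_i\le a\big). \tag{1.3}$$

For $d=1$ the points are matched by rank, and the asymptotic variance was found by Do and Hall (1992) and by Hesterberg. For $d>1$ Hesterberg states without proof that the variance is $O(n^{-1})$, and gives no formula. The obstacle is that $\pi$ has no explicit description, and changing one observation may reassign a long chain of others.

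We obtain the formula and a central limit theorem when $d\ge3$, for the densities and designs specified below. Section 2 treats general sums over the matched pairs, and Section 3 applies the result to (1.3).

## 2. Minimum-Distance Matching

We begin with the assumptions, continue with the general theorem, and end with two independent samples, where the answer is explicit.

The $U_j$ are independent of the simulation and form one of three designs:

- *grid:* the midpoints of the $n=L^d$ congruent subcubes of $[0,1]^d$;
- *stratified:* one independent uniform point in each of these subcubes;
- *independent:* $n$ independent uniform points, for any $n$.

Call $\mathbf G$ *admissible* if it is a diffeomorphism of $[0,1]^d$ that maps each face onto itself, $D\mathbf G$ is Hölder continuous of every order less than one, and $\partial\mathbf G/\partial u_i$ is parallel to the $i$th axis on the faces $u_i=0$ and $u_i=1$. We take $f$ to be the density of the image of the uniform distribution.

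For independent covariates with positive Lipschitz densities, the coordinatewise quantile transformation is admissible. In fact every positive Lipschitz density on the cube has an admissible $\mathbf G$. Reflect $f$ to an even periodic density. The periodic quadratic optimal transport map from the uniform density to $f$ is unique, monotone, and a $C^{1,\gamma}$ diffeomorphism for all $\gamma<1$ (Caffarelli 1992, Cordero-Erausquin 1999). By uniqueness it commutes with the reflections, so it is admissible.

The minimizer $\pi$ of (1.2) is almost surely unique. We write $\mathbf Z$ for the design and $\nabla_1$ for the gradient in the first argument.

**Theorem 1**

Let $d\ge3$. For each of the three designs there is a continuous map $M\mapsto A(M)$, from $d\times d$ matrices of positive determinant to symmetric positive definite matrices, with the following property. Let $\mathbf G$ be admissible, put $A_x=A(D\mathbf G(\mathbf G^{-1}x))$, and let $g$ be continuously differentiable on $[0,1]^d\times[0,1]^d$. Let $h\in H^1((0,1)^d)$ be the solution, with $\int hf=0$, of the Neumann problem

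$$\int\nabla\theta(x)\cdot A_x\{\nabla h(x)-\nabla_1g(x,x)\}\,dx=0\quad\text{for all smooth }\theta. \tag{2.1}$$

Then

$$\mathrm E\Big[\mathrm{Var}\Big(\sum_{i=1}^n g(X_i,Z_{\pi(i)})-\sum_{i=1}^nh(X_i)\,\Big|\,\mathbf Z\Big)\Big]=o(n). \tag{2.2}$$

For the independent design,

$$A_x=c_d\,f(x)^{1-1/d}\,\mathrm{Id}, \tag{2.3}$$

where the constant $c_d>0$ cancels from (2.1). For the other two designs $A(\mathrm{Id})$ is a multiple of the identity.

An essential step is to show that long edges are rare, even though (1.2) penalizes them only linearly.

**Theorem 2**

Under the same assumptions on $d$, $\mathbf G$ and the design, for every $p\ge1$,

$$\mathrm E\Big[n^{-1}\sum_{i=1}^n|X_i-Z_{\pi(i)}|^p\Big]\le C_p\,n^{-p/d}. \tag{2.4}$$

Both theorems are proved in the appendix.

Earlier fluctuation results for transport maps concern squared distances. Caracciolo, Lucibello, Parisi and Sicuro (2014) predicted that the displacements follow the linearized Monge–Ampère equation. Goldman and Huesmann (2022) proved Gaussian fluctuations for transport between a uniform sample and Lebesgue measure when $d=2,3$. González-Sanz, Mordant and Sheng (2026) and Kono (2026) allow nonuniform densities, again with one continuous marginal and $d=2,3$. Goldman, Koch and Trevisan (2026) bound higher moments of the displacement for strictly convex power costs. For unsquared distances the order of the total length is classical (Ajtai, Komlós and Tusnády 1984, Barthe and Bordenave 2013), and stationary minimal matchings exist for $d\ge3$ (Holroyd, Janson and Wästlund 2020).

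The linearization used for squared distances is unavailable for (1.2), because the cost is singular at zero displacement. Equation (2.1) has a different origin. The small-scale randomness of the matching turns the design into a random electrical network, and $A$ is the effective conductivity of that network.

### 2.1 Two Independent Samples

With the independent design, (1.2) is the classical bipartite matching problem, and Theorem 1 describes its displacement field.

**Corollary**

Let $d\ge3$, let the $X_i$ and $Z_j$ be independent samples from a positive Lipschitz density $f$ on $[0,1]^d$, and let $V$ be a $C^1$ vector field. Let $h$ minimize $\int f^{1-1/d}|\nabla h-V|^2$ subject to $\int hf=0$. Then

$$n^{-1/2}\sum_{i=1}^nV\Big(\frac{X_i+Z_{\pi(i)}}2\Big)\cdot(X_i-Z_{\pi(i)})\ \Rightarrow\ N\Big(0,\,2\int h^2f\Big). \tag{2.5}$$

For squared distances the linearized equation has the weight $f$ (see Kono 2026). The two weights lead to different limits. For example, let $f$ be smooth and let $f^{1-1/d}V$ be divergence-free with compact support in the open cube. Then the limit in (2.5) is zero, whereas the weight $f$ would give a positive variance unless $V\cdot\nabla f\equiv0$.

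## 3. Multivariate Concomitants

Let $Q(b|x)=P(\epsilon\le b\,|\,X=x)$, and put $g(x,z)=Q(a-S(z)|x)$ and $g_0(x)=g(x,x)=P(Y\le a\,|\,X=x)$.

**Theorem 3**

Suppose that $d$, $\mathbf G$ and the design are as in Theorem 1, that this $g$ is continuously differentiable, and that $h$ solves (2.1). Then

$$\hat F_Y(a)-\mathrm E[\hat F_Y(a)|\mathbf Z]=n^{-1}\sum_{i=1}^n\{I(Y_i\le a)-g_0(X_i)+h(X_i)\}+r_n, \tag{3.1}$$

where $n\mathrm E[r_n^2]\to0$. Consequently $n\mathrm{Var}(\hat F_Y(a)|\mathbf Z)$ converges in mean to

$$\sigma^2=\int g_0(1-g_0)f+\int h^2f, \tag{3.2}$$

and $\sqrt n$ times the left side of (3.1) converges in distribution to $N(0,\sigma^2)$. For the grid the conditioning is vacuous.

The first term of (3.2) is the variation that remains when $X$ is known. The second is the price of attaching residuals to new covariate values, and it vanishes if $\epsilon$ is independent of $X$. Simple Monte Carlo has $\mathrm{Var}\,g_0(X)$ in its place. So matching lowers the asymptotic variance exactly when $\mathrm{Var}\,h(X)<\mathrm{Var}\,g_0(X)$.

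In one dimension every vector field is a gradient, so (2.1) gives $h'(x)=\nabla_1g(x,x)$ whatever the weight. Then

$$\int h^2f=2\iint_{x_1<x_2}h'(x_1)h'(x_2)F_X(x_1)(1-F_X(x_2))\,dx_1dx_2,$$

and (3.2) becomes Hesterberg's formula (3.4). In higher dimensions only the gradient part of $\nabla_1g(x,x)$ contributes, and $A$ determines the projection that extracts it.

### 3.1 Bias and Remaining Cases

The centering in (3.1) cannot in general be replaced by $F_Y(a)$. Take $\mathbf G$ to be the identity, the grid design, and $S(x)=x_1$. Let $Y$ be independent of $X$, with $F_Y(a+t)=1/2+t/4+t^2/16$ for $|t|\le1$. By symmetry the bias is $(16dn)^{-1}\mathrm E\sum|X_i-Z_{\pi(i)}|^2$. Its order is at most $n^{-2/d}$ by (2.4), and at least $n^{-2/d}$ because of the distance to the nearest grid point. This is not negligible when $d\ge4$.

We have not determined the bias in general. Our proofs also do not cover $d=2$, Hammersley points, or Hesterberg's recursive approximation to $\pi$.

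## Appendix: Proofs of Theorems 1–3

We bound the variance in terms of the voltages of a network (A.1, A.2), show that its edges are short (A.3), and find the limit of the voltages (A.4–A.6).

Let $L=\lfloor n^{1/d}\rfloor$ be large. We work on $\Omega=[0,L]^d$, with design points $z_j=LU_j$, uniform observations $x_i=L\mathbf G^{-1}(X_i)$, and distance

$$\rho(x,z)=L|\mathbf G(x/L)-\mathbf G(z/L)|.$$

In the *straight coordinates* $L\mathbf G(x/L)$ the distance is Euclidean, and volume has a continuous density, still written $f$, bounded above and below. Constants $c,C$ do not depend on $n$.

### A.1 Cells and Conductances

For $\psi\in\mathbf R^n$ let $\phi(x)=\min_j\{\psi_j+\rho(x,z_j)\}$. Let $C_j$ be the set where $j$ attains the minimum, and let $T(x)$ be the almost everywhere unique minimizing index. If $\psi_j\ge\psi_k+\rho(z_j,z_k)$, then $C_j$ lies on the straight line through $z_j$ and $z_k$. So all cells have positive volume exactly when $\psi$ belongs to the convex set

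$$\mathcal D=\{\psi:|\psi_j-\psi_k|<\rho(z_j,z_k)\text{ for all }j\ne k\}.$$

In that case $\phi(z_j)=\psi_j$. In straight coordinates put $b=z_k-z_j$ and $\lambda=\psi_k-\psi_j$. Squaring the inequality $r-\lambda\le|r\omega-b|$ shows that $C_j$ is star-shaped about $z_j$, with radial function

$$\frac1{r_j(\omega)}=\max_k\frac{2(b\cdot\omega-\lambda)}{|b|^2-\lambda^2},\qquad|\omega|=1. \tag{A.1}$$

The faces of $\Omega$ enter this maximum as mirror images of $z_j$ with $\lambda=0$.

The affine functions in (A.1) are distinct, because $(b,\lambda)\mapsto(b,\lambda)/(|b|^2-\lambda^2)$ is an involution. So ties occur for a null set of $\omega$. By dominated convergence, for continuous $F$ the integral $\int_{C_j}F$ is $C^1$ on $\mathcal D$, and for $k\neq j$,

$$\frac{\partial}{\partial\psi_k}\int_{C_j}F=\int F\,d\kappa_{jk},\qquad d\kappa_{jk}=\frac{2r^d(r-\lambda)}{|b|^2-\lambda^2}\,f\,d\omega=\frac{f\,d\mathcal H^{d-1}}{|\omega_j-\omega_k|}\quad\text{on }C_j\cap C_k. \tag{A.2}$$

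Here $\omega_j$ is the unit vector from $z_j$ to the point. This is the usual derivative formula of semi-discrete transport (compare Kitagawa, Mérigot and Thibert 2019).

Call $c_{jk}=c_{kj}=\kappa_{jk}(\Omega)$ the *conductance*. If both cells have $\rho$-radius at most $R$, then

$$\kappa_{jk}\ge c\,\mathcal H^{d-1}\ \text{ on }C_j\cap C_k,\qquad c_{jk}|z_j-z_k|^2\le CR^{d+1}. \tag{A.3}$$

For the second bound we may assume $\lambda\ge0$. The relevant directions then lie in a cap of area at most $C(1-\lambda/|b|)^{(d-1)/2}\le C(1-\lambda/|b|)$, since $d\ge3$.

Let $V$ be a unit cube, or a box formed by two such cubes, that meets $N$ cells. For any numbers $\eta_j$,

$$\min_t\int_V(\eta_{T(x)}-t)^2dx\le CN\sum_{j<k}(\eta_j-\eta_k)^2\kappa_{jk}(V). \tag{A.4}$$

To see this, take $t$ to be a median and write $\eta_T-t=\sum_i\pm\delta_iI_{S_i}$. Here the $\delta_i$ are the at most $N$ gaps between consecutive values, and the $S_i$ are level sets of volume at most $|V|/2$. The integral is at most $N\sum\delta_i^2|S_i|$. Bound $|S_i|$ by a constant times its perimeter inside $V$, and use (A.3).

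The same argument on $\Omega$ shows that the graph $\{c_{jk}>0\}$ is connected. The concave function $\psi\mapsto\int\phi$ has gradient $(|C_j|)$, and its Hessian is minus the Laplacian of this graph. Hence $\psi\mapsto(|C_j|)$ is a $C^1$ diffeomorphism from $\mathcal D$, modulo constants, onto the open simplex. It is onto by Kantorovich duality.

From now on let $W_1,\ldots,W_n$ be independent standard exponential variables, put $\tau=L^{-d}\sum W_j$, and choose $\psi$ so that $|C_j|=W_j/\tau$. Given continuous functions $g_1,\ldots,g_n$, define the *voltages* $u_j$, up to a constant, by

$$\sum_kc_{jk}(u_k-u_j-b_{jk})=0\ \text{ for all }j,\qquad c_{jk}b_{jk}=\int(g_k-g_j)\,d\kappa_{jk}. \tag{A.5}$$

By (A.2), $u$ is the gradient of $\sum_j\int_{C_j}g_j$ with respect to the cell volumes.

### A.2 A Variance Inequality

**Lemma 1.** Fix the design and let $\Lambda=\sum_ig_{\pi(i)}(x_i)$. Write avg and var for the mean and variance over uniform $x\in\Omega$. Then

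$$\mathrm E[\Lambda]=n\,\mathrm E[\operatorname{avg}g_{T(x)}(x)],\qquad\mathrm{Var}(\Lambda)\le n\,\mathrm E\big[\operatorname{var}\{g_{T(x)}(x)-u_{T(x)}\}\big].$$

The uniform law of the masses in the proof, and the resulting identity for the mean cost, are due to Xu (2026). The spanning tree appears in Caracciolo, Sicuro and Sportiello (2026), and Mordant (2026) uses a related change of variables.

*Proof.* Normalize volume to have total mass one. Let $\sigma_r$ be the optimal matching of $x_1,\ldots,x_{n-1}$ to the design points other than $z_r$, and let $\psi_r$ be its cost. Then $\pi(n)=r$ exactly when $x_n\in C_r(\psi)$, and in that case $\pi$ extends $\sigma_r$.

Fix $r$, and label the $n-1$ points as $x_k$, $k\ne r$. For a spanning tree with parent map $t$ and root $r$, define $\psi^t$ modulo constants by

$$\psi^t_k+\rho(x_k,z_k)=\psi^t_{t(k)}+\rho(x_k,z_{t(k)}).$$

We claim that the labelling is the optimal matching if and only if, for some $t$, each $x_k$ lies in $C_k(\psi^t)$.

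If the labelling is optimal, the arc lengths $\rho(x_k,z_l)-\rho(x_k,z_k)$ admit no negative cycle, and a tree of shortest paths to $r$ works. Conversely, given such a tree, any matching that omits $z_j$ costs at least $\sum_k\phi^t(x_k)-\sum_{l\ne j}\psi^t_l$. Equality holds for the matching that shifts the points along the tree path from $j$ to $r$. This proves the claim and shows that $\psi^t=\psi$ modulo constants. The tree is almost surely unique because the optimal matchings are. Also $\psi\in\mathcal D$ almost surely, since every cell contains a sample point.

Apply the coarea formula to each $\rho(x_k,z_k)-\rho(x_k,z_{t(k)})$. The linear map from these differences to $(\psi_k-\psi_r)_{k\ne r}$ has determinant $\pm1$. Summing over labellings and trees gives

$$\mathrm E\Big[F(\psi)\prod_{i<n}\{1+\varepsilon g_{\sigma_r(i)}(x_i)\}\Big]=(n-1)!\int F(\psi)\sum_t\prod_{k\ne r}\int(1+\varepsilon g_k)\,d\kappa_{k,t(k)}\ d\psi$$

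for bounded $F$ depending on $\psi$ modulo constants.

Put $w_k=|C_k|$ and $\gamma_k=\int_{C_k}g_k$. By (A.2) and the directed matrix-tree theorem (Tutte 1948), the sum over $t$ equals $\det(-\partial(w_k+\varepsilon\gamma_k)/\partial\psi_l)_{k,l\ne r}$. Taking $\varepsilon=0$ shows that $w$ is uniform on the simplex, as is $W/\sum W_j$. The formula for the mean follows by exchangeability.

Extend each $\gamma_k(w)$ to the positive orthant, homogeneously of degree one. Put $\gamma=\sum\gamma_k$ and $u=\nabla\gamma$. The coefficient of $\varepsilon$ gives

$$\mathrm E\Big[\sum_{i<n}g_{\sigma_r(i)}(x_i)\,\Big|\,w\Big]=\sum_k(\partial_k-\partial_r)\gamma_k=\sum_k\partial_k\gamma_k-u_r.$$

Taking only one $g_k$ to be nonzero shows that each $(\partial_k-\partial_r)\gamma_k$ is bounded. By Euler's identity all first derivatives of $\gamma_k$ are bounded.

Let $\gamma_r^{(2)}$ be the homogeneous extension of $\int_{C_r}g_r^2$. Exchangeability gives $\mathrm E[\Lambda^2]=n\mathrm E[g_{\pi(n)}(x_n)\Lambda]$. The sum $\sum W_j$ has mean $n$ and is independent of $W/\sum W_j$. So, with all functions evaluated at $W$,

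$$\mathrm E[\Lambda]=\mathrm E[\gamma],\qquad\mathrm E[\Lambda^2]=\mathrm E\Big[\sum_r\gamma_r^{(2)}+\gamma\sum_k\partial_k\gamma_k-\sum_ru_r\gamma_r\Big].$$

Since $\gamma_k\to0$ as $W_k\to0$, integration by parts gives $\mathrm E[\partial_k(\gamma\gamma_k)]=\mathrm E[\gamma\gamma_k]$. Hence

$$\mathrm{Var}(\Lambda)=\mathrm{Var}(\gamma)+\mathrm E\sum_r(\gamma_r^{(2)}-2u_r\gamma_r).$$

Expansion in Laguerre polynomials gives the Poincaré inequality $\mathrm{Var}(\gamma)\le\mathrm E\sum W_ru_r^2$. Therefore $\mathrm{Var}(\Lambda)\le n\mathrm E[\operatorname{avg}(g_T-u_T)^2]$. Finally, $g_T-u_T$ has average zero by Euler's identity. ∎

### A.3 The Size of the Cells

For $y\in\mathbf Z^d$ let $K_y=y+[0,1]^d$. Let $N_y$ be the number of cells that meet $K_y$, and let $R_y$ be one plus their largest radius.

Reflect the whole configuration in the faces of $\Omega$, obtaining $2^d$ copies on the torus of side $2L$. Because $\mathbf G$ is admissible, $M(x)=D\mathbf G(x/L)$ extends to the torus with

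$$|M(x)-M(x')|\le C_\gamma(|x-x'|/L)^\gamma\quad\text{for all }\gamma<1.$$

Fix $p\ge4$. Let $\|\cdot\|_p$ be the $L^p$ norm over both the randomness and a uniform point of the torus, and put $m(y)=\|\phi(\cdot+y)-\phi\|_p$.

**Lemma 2.** There is $\alpha=\alpha(d)>0$ such that, for every $p\geq4$,

$$m(y)\le C|y|^{1-\alpha},\qquad L^{-d}\sum_y\mathrm E[R_y^p+N_y^p]\le C. \tag{A.6}$$

The constants are uniform under uniform bounds on $D\mathbf G^{-1}$ and on the Hölder norms of $D\mathbf G$.

The proof compares $\phi$ with its translates, as in the Hilbert–Haar method of the calculus of variations. It then works downward through the scales, as in Armstrong and Smart (2016). Below, $H$ denotes a nonnegative random variable or random function whose moments of each order are bounded uniformly, for large $n$. It may change from line to line. In particular $1/\tau\le H$.

*Step 1: stability.* Call a Lipschitz function $\varphi$ *feasible* if $|M(x)^{-T}\nabla\varphi|\le1$ almost everywhere. Feasibility is preserved by maxima, minima, convex combinations and continuous pasting. On the torus put

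$$\xi=\tau\,dx-\sum W_j\delta_{z_j},\qquad J(\varphi)=\int\varphi\,d\xi=\tau\int\{\varphi(x)-\varphi(z_{T(x)})\}\,dx.$$

In straight coordinates $\nabla\phi=\omega$ on each ray of a cell, and $1-\omega\cdot\nabla\varphi\ge|\nabla\varphi-\omega|^2/2$. Integrating along the rays gives

$$J(\phi)-J(\varphi)\ge c\tau\int e(x)\,|\nabla(\varphi-\phi)|^2dx\ \ge0,$$

where $e(x)$ is the distance from $x$ to the far end of its ray.

Let $B$ be a box with integer vertices inside one copy of $\Omega$, containing $N(B)$ design points. In straight coordinates, take the points of $B$ farther than $\sqrt\varepsilon$ from $\partial B$ and from all design points, and move them a distance $\varepsilon$ back along their rays. This map is injective almost everywhere, has Jacobian at least $(1-\sqrt\varepsilon)^{d-1}$, and has image in $B\cap\{e\ge\varepsilon\}$. Thus

$$|B\cap\{e<\varepsilon\}|\le C\sqrt\varepsilon\,(|B|+N(B)).$$

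Suppose that $\varphi=\phi$ outside a family $\mathcal B$ of such boxes. Taking $\varepsilon=s^{-1/3}$ for large $s$, we obtain

$$\int|\nabla(\varphi-\phi)|^2\le C\tau^{-1}s^{1/3}\{J(\phi)-J(\varphi)\}+Cs^{-1/6}\sum_{B\in\mathcal B}(|B|+N(B)). \tag{A.7}$$

*Step 2: blocks.* Let $s$ be a large integer and $\ell=s^{d+3}$. A *block* is a box as above with sides in $[\ell,2\ell]$, subdivided into small integer boxes with sides in $[s,2s]$. Partition the torus into blocks, and let a bar denote averaging over the small boxes. Then

$$J(\varphi)=\sum_BJ_B(\varphi)+\int\Psi\cdot\nabla\varphi,\qquad J_B(\varphi)=\sum_{z_j\in B}W_j(\bar\varphi-\varphi)(z_j),\qquad\Psi=\nabla(-\Delta)^{-1}\bar\xi.$$

The vector $\Psi(x)$ has mean zero and is a sum of $n$ independent terms. The $j$th is at most $CW_j(s+|x-z_j|)^{1-d}$, where we use the nearest mirror image of $z_j$. Rosenthal's inequality and $d\ge3$ give the first of the bounds

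$$|\Psi|\le s^{-1/2}H,\qquad|J_B(\varphi)|\le s|B|H\quad\text{for all feasible }\varphi. \tag{A.8}$$

The second holds because $|\bar\varphi-\varphi|\le Cs$.

For $\varphi$ feasible on $B$, let $\Gamma_B(\varphi)$ be the maximum of $J_B$ over feasible functions that equal $\varphi$ on $\partial B$. Let $\bar\Gamma_B$ be the nonrandom functional $\varphi\mapsto\mathrm E[\Gamma_B(\varphi)]$. Both are concave and are unchanged by adding a constant to $\varphi$. We claim that

$$\sup_\varphi|\Gamma_B(\varphi)-\bar\Gamma_B(\varphi)|\le s^{-1}|B|H. \tag{A.9}$$

Resampling $(z_j,W_j)$ changes $\Gamma_B(\varphi)$ by at most $Cs\{W_jI(z_j\in B)+W_j'I(z_j'\in B)\}$. Bounding the martingale differences in turn gives

$$\log\mathrm E\exp\{\pm s^{-3}(\Gamma_B(\varphi)-\bar\Gamma_B(\varphi))\}\le Cs^{-4}|B|.$$

Suppose that $|\varphi_1-\varphi_2|\le1/s$ on $\partial B$ and that $\varphi$ attains $\Gamma_B(\varphi_1)$. The median of $\varphi-1/s$, $\varphi_2$ and $\varphi+1/s$ competes for $\Gamma_B(\varphi_2)$. So the two maxima differ by at most $2s^{-1}\sum_{z_j\in B}W_j$.

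The boundary values are uniformly Lipschitz. Modulo constants they have a $1/s$-net of logarithmic size at most $C(\ell s)^{d-1}\le Cs^{-4}|B|$. A union bound proves (A.9).

Finally, let $\vartheta(x)=y\pm x$, with $y\in\mathbf Z^d$, carry a block $B$ and its subdivision to a block $B'$. Suppose that $|M(\vartheta x)-M(x)|\le c\delta$ on $B$. If $\varphi$ is feasible on $B'$, then $(1-\delta)\varphi\circ\vartheta$ is feasible on $B$. The weighted points in the two blocks have the same law under $\vartheta$. Hence

$$\bar\Gamma_B((1-\delta)\varphi\circ\vartheta)\ge(1-\delta)\bar\Gamma_{B'}(\varphi)\ge\bar\Gamma_{B'}(\varphi)-C\delta s|B|. \tag{A.10}$$

*Step 3: the largest scale.* We show that for some $\beta=\beta(d)>0$,

$$\operatorname{osc}\phi:=\max\phi-\min\phi\le L^{1-\beta}H. \tag{A.11}$$

Take $s=\lceil L^{1/(2d+15)}\rceil$, $r=s^2\ell$ and $\delta=C(r^2/L)^{1/2}\le s^{-2}$. Partition $\Omega$ so that, except next to the boundary, the blocks and small boxes are the cubes of $\ell\mathbf Z^d$ and $s\mathbf Z^d$. For each $y_0\in2r\mathbf Z^d$ farther than $2r^2$ from $\partial\Omega$, define

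$$\varphi_0(y_0+x)=(1-\delta)\operatorname*{avg}_{y,\pm}\{\phi(y_0+y\pm x)-\phi(y_0+y)\},\qquad x\in[-r,r]^d,$$

where $y$ runs over $\ell\mathbf Z^d\cap[-r^2,r^2]^d$.

For $x\in\ell\mathbf Z^d$ this is an average of second differences, which telescopes to $O(r\cdot r/r^2)$. Thus $|\varphi_0|\le C\ell$ throughout. Truncate $\varphi_0$ at $\pm c$ times the distance to the boundary of $y_0+[-r,r]^d$, and set it to zero outside these cubes. The result is feasible. The truncation affects a fraction $O(s^{-2})$ of the blocks.

On each unaffected block $y_0+B$, concavity and (A.10) give

$$\bar\Gamma_{y_0+B}(\varphi_0)\ge\operatorname*{avg}_{y,\pm}\bar\Gamma_{y_0+y\pm B}(\phi)-C|B|/s.$$

For fixed $y$ and sign, the blocks $y_0+y\pm B$ are distinct and omit only a fraction $O(s^{-2})$ of all blocks. Summing and using (A.8),

$$\sum_B\bar\Gamma_B(\varphi_0)\ge\sum_B\bar\Gamma_B(\phi)-CL^d/s.$$

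Let $\varphi$ attain $\Gamma_B(\varphi_0)$ in every block, so that $|\varphi|\le C\ell$, and reflect it. By (A.8) and (A.9), $J(\phi)-J(\varphi)\le s^{-1/2}L^dH$. By (A.7), $\operatorname{avg}|\nabla(\varphi-\phi)|^2\le s^{-1/6}H$. This gradient is bounded, so Morrey's inequality with exponent $2d$ gives $\operatorname{osc}(\varphi-\phi)\le Ls^{-1/(12d)}H$. This proves (A.11).

*Step 4: comparison with a translate.* Let $y$ be parallel to an axis, with integer length $t\le L^{1-\beta/2}$. Put $s=\lceil t^{12\alpha}\rceil$ and $\delta=C(t/L)^{1-\beta}$. Choose $\alpha\le\beta/2$ so small that, for all large $t$, we have $\delta\le s^{-2}$ and $\ell+t^{1-\beta}\le ts^{-3}$. By (A.11),

$$b:=C\ell+\delta\operatorname{osc}\phi\le ts^{-3}H.$$

Cut the torus along the mirror planes and their translates by $-y$, and subdivide into blocks. Every $B+y$ is then also a block.

Use primes for the system translated by $y$, so that $\phi'=\phi(\cdot+y)$ maximizes $J'$ among functions feasible for $M(\cdot+y)$. Normalize $\min\phi=0$ and put $\chi=\phi'-\phi$. For $\lambda>0$ consider the competitors

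$$\varphi=\max\{\phi,(1-\delta)\phi'-\lambda\},\qquad\varphi'=\min\{\phi',(1-\delta)\phi+\lambda\}$$

for $J$ and $J'$ respectively. There are three kinds of blocks.

- If $\chi\le\lambda-\delta\operatorname{osc}\phi$ throughout $B$, then $\varphi=\phi$ and $\varphi'=\phi'$ on $B$.
- If $\chi>\lambda+\delta\operatorname{osc}\phi$ throughout $B$, then both competitors equal their second entries. Replace them inside $B$ by functions that attain $\Gamma_B((1-\delta)\phi')$ and $\Gamma_B'((1-\delta)\phi)$. By (A.9) and (A.10), both $J_B(\phi)-J_B'(\varphi')$ and $J'_B(\phi')-J_B(\varphi)$ are at most $s^{-1}|B|H$.
- On every other block $|\chi-\lambda|\le b$, and we use (A.8).

Sum these bounds, include the terms containing $\Psi$ and $\Psi'$, and discard $J'(\phi')-J'(\varphi')\ge0$. Then (A.7) gives, for $\zeta=\varphi-\phi$,

$$\int|\nabla\zeta|^2\le\int\{s^{-1/6}I(\chi\geq\lambda-b)+s^2I(|\chi-\lambda|\le b)\}H,$$

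where $H$ does not depend on $\lambda$.

We also have $|\zeta-(\chi-\lambda)_+|\le Cb\,I(\chi>\lambda)$ and $\int|\zeta(\cdot+y)-\zeta|^2\le t^2\int|\nabla\zeta|^2$. With $\chi'=\chi(\cdot+y)$ it follows that

$$\int\{(\chi'-\lambda)_+-(\chi-\lambda)_+\}^2\le\int\{(t^2s^{-1/6}+b^2)I(\chi\geq\lambda-b)+t^2s^2I(|\chi-\lambda|\le b)\}H.$$

Exchanging the two systems gives the same inequality for $-\chi$.

Multiply both inequalities by $\lambda^{p-3}$, integrate over $\lambda>0$, and add. The resulting left side is at least $c\int|\chi'-\chi|^p$, because $\int_{a_1}^{a_2}\lambda^{p-3}(a_2-\lambda)^2d\lambda\ge c(a_2-a_1)^p$ for $0\le a_1<a_2$. The two indicators contribute at most $(|\chi|+b)^{p-2}$ and $2b(|\chi|+b)^{p-3}$. Taking expectations and using Hölder's inequality,

$$\|\chi'-\chi\|_p^p\le Ct^{2(1-\alpha)}\{m(y)+t^{1-\alpha}\}^{p-2}.$$

Hence $\|\chi'-\chi\|_p\le\varepsilon m(y)+C_\varepsilon t^{1-\alpha}$ for every $\varepsilon>0$. Since $\chi+\chi'=\phi(\cdot+2y)-\phi$, the triangle inequality gives

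$$(2-\varepsilon)\,m(y)\le m(2y)+C_\varepsilon t^{1-\alpha}. \tag{A.12}$$

*Step 5: conclusion.* For $t>L^{1-\beta/2}$ the bound $m(y)\le Ct^{1-\alpha}$ follows from (A.11). Choose $\varepsilon$ with $2-\varepsilon>2^{1-\alpha}$, and apply (A.12) downward through the powers of two. For bounded $t$ use the Lipschitz property. Subadditivity of $m$ then gives the first bound in (A.6) for all real $y$.

Suppose that a cell with radius in $[t,2t)$, $t\ge1$, meets $K_y$. Then $\phi$ increases by at least $t$ along one of its rays. So $\phi(x+y')-\phi(x)\ge t/2$ on a set of pairs $(x,y')$ of measure at least $ct^{2d}$, all with $|x-y|,|y'|\le Ct$. By Markov's inequality this event has probability at most $Ct^{-\alpha p}$, on average over $y$. As $p$ is arbitrary, all averaged moments of $R_y$ are bounded.

Finally, $N_y$ is at most the number of design points within $CR_y$ of $y$. The number within a fixed distance $t\ge1$ is at most $t^dH$. Summing over dyadic values of $R_y$ and using the Cauchy–Schwarz inequality completes the proof. ∎

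Theorem 2 follows from (A.6) and the mean identity of Lemma 1, with $g_j=\rho(\cdot,z_j)^p$.

### A.4 The Stationary Limit

Let $\Pi$ be the limiting design on $\mathbf R^d$, with independent exponential weights $W_j$. According to the design, it consists of the midpoints of the unit cubes, one uniform point in each, or a unit Poisson process. Stationarity refers to $\mathbf Z^d$, and $\Pi$ is ergodic.

For a matrix $M$, an *$M$-tessellation* is a random $\psi$, modulo constants and jointly stationary with $\Pi$, with the following properties. Its cells for the distance $|M(x-z)|$ cover $\mathbf R^d$ and have volumes $W_j$; $R_0$ and $N_0$ have all moments; and $\mathrm E|\phi(y)-\phi(0)|^2=o(|y|^2)$.

**Lemma 3.** For $\det M>0$ there is exactly one $M$-tessellation. It is a function of $\Pi$, and it satisfies the bounds (A.6) locally uniformly in $M$.

Let $o$ be uniform on $\{0,\ldots,L-1\}^d$. Then $o/L$ and the finite configuration seen from $o$ converge jointly in law to a uniform point $\bar x$ of $[0,1]^d$ and the $D\mathbf G(\bar x)$-tessellation. The convergence includes the cells and conductances.

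*Proof.* Uniqueness is in the spirit of Huesmann and Sturm (2013). Couple two tessellations so that they are conditionally independent given $\Pi$. Put $\chi=\phi'-\phi$, with $\chi(0)=0$. Adding the inequalities that define $T$ and $T'$ gives

$$\chi(z_{T(x)})-\chi(z_{T'(x)})\ge0,$$

with strict inequality almost everywhere on $\{T\ne T'\}$. The integral of this difference over $V=[-t,t]^d$ is

$$\sum_j\chi(z_j)\{|C_j\cap V|-|C_j'\cap V|\}.$$

Only indices for which $C_j$ or $C'_j$ meets $\partial V$ contribute, so the expectation is $t^{d-1}o(t)$. By stationarity the expectation is proportional to $t^d$. Thus $T=T'$ almost everywhere. Adjacent cells determine the differences of $\psi$, so $\psi=\psi'$. Applying this to two copies of one tessellation shows that it is a function of $\Pi$.

For convergence, record for each unit cube, relative to $o$, its points, their weights, the values $\psi_j-\phi(o)$, and $R_y,N_y$. These countably many variables are tight. Along a subsequence, realize them together with $o/L$ so that they converge almost surely. Each cell then stays bounded, and each bounded set meets only a fixed finite family of cells.

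Limit points of the $j$th cells belong to the $j$th cell of the limiting $\psi$. That cell therefore has volume at least $W_j>0$, and the strict inequalities defining $\mathcal D$ hold in the limit. By (A.1), a point on a ray of the limiting cell, short of its end, strictly prefers $j$ to every other index. It therefore belongs to the approximating cells eventually. So the cells converge. Their volumes and conductances converge by (A.1), (A.2) and dominated convergence.

The limit is stationary, $\bar x$ is invariant and independent of $\Pi$, and (A.6) passes to the limit by Fatou's lemma. In particular $\sum_k4^{-k}\mathrm E|\phi(2^ke_i)-\phi(0)|^2<\infty$ for each coordinate vector $e_i$. With subadditivity, this gives the growth condition conditionally on almost every $\bar x$. Uniqueness identifies the limit.

For existence, take an admissible $\mathbf G$ that is affine with derivative $M$ on a small ball, and condition on $\bar x$ lying in that ball. To construct it, write $M=e^{P_1}e^{P_2}$ by polar decomposition, and compose the time-one flows of cut-off versions of the linear vector fields $P_1,P_2$. The ball and all constants are locally uniform in $M$. ∎

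### A.5 The Effective Conductivity

We use the corrector method of stochastic homogenization (Jikov, Kozlov and Oleinik 1994). Fix $M$. For a function $\eta$ on the design points write $\mathrm d\eta_{jk}=\eta_k-\eta_j$. For antisymmetric edge fields that are jointly stationary with $\Pi$, put

$$\langle F,F'\rangle=\tfrac12\mathrm E\sum_{z_j\in K_0}\sum_kc_{jk}F_{jk}F'_{jk}.$$

By (A.3), $\|\mathrm dz\|^2\le C\mathrm E[N_0^2R_0^{d+1}]<\infty$.

Consider $\eta$ with $\mathrm d\eta$ stationary and of finite norm. Let $\bar\eta(y)$ be the mean of $\eta_T$ on $K_y$, and put

$$\mathbf p(y)=\big(\bar\eta(y+e_i)-\bar\eta(y)\big)_{i\le d},\qquad\mathbf q(y)=\tfrac12\sum_{z_j\in K_y}\sum_kc_{jk}\,\mathrm d\eta_{jk}\,\mathrm dz_{jk}.$$

By (A.4), $\mathrm E|\mathbf p(0)|\le C\|\mathrm d\eta\|$. The conditional means of $\mathbf p(0)$ and $\mathbf q(0)$ given the invariant events are the *slope* and *flux* of $\eta$. A linear function $v\cdot z$ has slope $v$. Call $\eta$ *harmonic* if $\sum_kc_{jk}\mathrm d\eta_{jk}=0$ for all $j$.

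**Lemma 4.** There is a symmetric positive definite matrix $\tilde A(M)$ such that the flux of every harmonic $\eta$ is $\tilde A(M)$ times its slope.

*Proof.* By ergodic decomposition we may assume joint ergodicity. The law of the network is the same in each component, by Lemma 3.

We first show that if $\eta'$ is harmonic and $\eta$ has slope zero, then $\langle\mathrm d\eta',\mathrm d\eta\rangle=0$. Normalize $\bar\eta(0)=0$. The mean ergodic theorem gives $\bar\eta(y)=o(|y|)$ in probability. Since $\max_{z_j\in K_y}|\eta_j-\bar\eta(y)|$ is stationary, the same holds for the $\eta_j$ with $z_j\in K_y$.

Let $\eta^t_j$ be $\eta_j$ truncated at $\pm(t-|z_j|)_+$. It has finite support, so $\sum c_{jk}\mathrm d\eta'_{jk}\mathrm d\eta^t_{jk}=0$. We have the domination $|\mathrm d\eta^t|\le|\mathrm d\eta|+|\mathrm dz|$. Uniformly in $|y|\le(1-\varepsilon)t$, with probability tending to one, $\mathrm d\eta^t=\mathrm d\eta$ on all edges from points of $K_y$. Take expectations and divide by the volume of the ball of radius $t$. Edges that meet or cross the remaining shell contribute $O(\varepsilon)+o(1)$. Letting $t\to\infty$ and then $\varepsilon\to0$ proves the claim.

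The gradients of slope zero that are functions of $\Pi$ form a closed subspace. Subtract from $v\cdot\mathrm dz$ its projection on this subspace, and call the result $\mathrm d\eta^v$. It has slope $v$. It is orthogonal to $\mathrm dF$ for every bounded stationary function $F$ of $\Pi$ supported on points where $\sum_kc_{jk}$ is at most a given constant. Summation by parts shows that $\eta^v$ is harmonic.

If $\eta$ is harmonic with slope $v$, the claim gives $\|\mathrm d\eta-\mathrm d\eta^v\|=0$. Define

$$v'\cdot\tilde Av=\langle\mathrm d\eta^v,\mathrm d\eta^{v'}\rangle=\langle\mathrm d\eta^v,v'\cdot\mathrm dz\rangle.$$

The last expression is the flux in direction $v'$. The matrix is positive definite because $|v|\le C\|\mathrm d\eta^v\|$. ∎

Put $A(M)=M\tilde A(M)M^T/\det M$. Then $v\cdot Av$ is the energy per unit volume of the harmonic function of slope $v$, both measured in straight coordinates. The symmetries of the cube make $A(\mathrm{Id})$ scalar.

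For the independent design, the points in straight coordinates form a Poisson process of intensity $f=1/\det M$. Translating the tessellation and the harmonic functions by any real vector produces objects with the same defining properties. By uniqueness they commute with all translations, and so do not depend on the lattice used to define stationarity. By uniqueness again they commute with rotations and dilations. Thus $A$ is a scalar that depends only on $f$.

A dilation by $\lambda=f^{-1/d}$ preserves the cell masses and multiplies $\psi$ by $\lambda$, so it divides the conductances by $\lambda$. It multiplies squared increments of given slope by $\lambda^2$, and it divides the number of edges per unit volume by $\lambda^d$. Hence $A=c_d\lambda^{1-d}\mathrm{Id}$, which is (2.3).

### A.6 Proof of Theorem 1

Compose $g$ and $h$ with $\mathbf G$, keeping the same names. Put $g_0(x)=g(x,x)$, $v(x)=\nabla_2g(x,x)$ and $\tilde A_x=\tilde A(D\mathbf G(x))$. Since $\nabla g_0=\nabla_1g+\nabla_2g$ on the diagonal, (2.1) says that $u^*=g_0-h$ satisfies

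$$\int\nabla\theta\cdot\tilde A_x(\nabla u^*-v)\,dx=0\quad\text{for all smooth }\theta. \tag{A.13}$$

Take $g_j(x)=Lg(x/L,z_j/L)$ in (A.5). Let $\hat u_n(x)=u_{T(Lx)}/L$, normalized to have mean zero on the unit cube. We shall show that

$$\mathrm E[\operatorname{var}(\hat u_n-u^*)]\to0. \tag{A.14}$$

*Bounds.* By (A.5), $\mathrm du$ is the orthogonal projection of $(b_{jk})$ on gradients, and $|b_{jk}|\le C|\mathrm dz_{jk}|$. So

$$\mathcal E:=\sum_{j<k}c_{jk}\,\mathrm du_{jk}^2\le C\sum_yN_y^2R_y^{d+1}\le L^dH.$$

Define $\mathbf p(y)$ from $u$ as in A.5, setting differences that leave $\Omega$ to zero. Define $\mathbf q(y)$ with $\mathrm du_{jk}-b_{jk}$ in place of $\mathrm d\eta_{jk}$.

Assigning each edge to a cube that both of its cells meet gives

$$\sum_{z_j\in K_y}\sum_kc_{jk}|\mathrm dz_{jk}|^2\le C\sum_{y'}N_{y'}^2R_{y'}^{2d+2}(1+|y-y'|)^{-d-1}.$$

The right side has bounded averaged moments of all orders. With (A.4) and Hölder's inequality we obtain

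$$L^{-d}\sum_y\{|\mathbf p(y)|^q+|\mathbf q(y)|^q\}\le H\quad\text{for each }q<2. \tag{A.15}$$

By (A.4), the squared $L^2$ distance from $\hat u_n$ to its averages on the cubes $K_y/L$ is at most $CL^{-d-2}\mathcal E\max_yN_y$. This tends to zero in every moment, by (A.6). Apply the discrete Sobolev and Rellich theorems with $2d/(d+2)<q<2$. They show that $\hat u_n$ is tight in $L^2$, that its norm has bounded moments, and that every limit in law belongs to $W^{1,q}$ for all $q<2$.

*The local relation.* Add the differences of the $u_j$ to the configuration seen from $o$. They are tight, because the local energy has bounded mean and any two points of the limiting network are joined by a finite path of positive conductances.

In a subsequential limit $b_{jk}=v(\bar x)\cdot\mathrm dz_{jk}$. So $u_j-v(\bar x)\cdot z_j$ is harmonic, with stationary increments of finite norm. By Lemma 4 and the mean ergodic theorem, the average of $\mathbf q-\tilde A_{\bar x}(\mathbf p-v(\bar x))$ over $\{0,\ldots,k-1\}^d$ tends to zero in $L^1$ as $k\to\infty$.

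The same compactness argument shows that $\tilde A$ is continuous. If $M_i\to M$, the $M_i$-tessellations together with their harmonic functions of a fixed slope $v'$ have subsequential limits. Each limit is the $M$-tessellation with a harmonic function. By uniform integrability, as in (A.15), its mean slope is $v'$ and its mean flux is $\lim\tilde A(M_i)v'$. By Lemma 4 this limit is $\tilde A(M)v'$.

*The limiting equation.* Return to finite $n$ and average over windows of side $k$. Let $n\to\infty$ and then $k\to\infty$, using (A.15) for uniform integrability. The local relation gives, for smooth $\theta$,

$$L^{-d}\sum_y\nabla\theta(y/L)\cdot\big\{\mathbf q(y)-\tilde A_{y/L}(\mathbf p(y)-v(y/L))\big\}\to0\quad\text{in }L^1.$$

Next multiply (A.5) by $L\theta(z_j/L)$ and sum over $j$. For $z_j\in K_y$, the increment of this test function is

$$\nabla\theta(y/L)\cdot\mathrm dz_{jk}+O\big(|\mathrm dz_{jk}|(1+|\mathrm dz_{jk}|)/L\big).$$

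By the Cauchy–Schwarz inequality, (A.3) and (A.6), it follows that $L^{-d}\sum_y\nabla\theta(y/L)\cdot\mathbf q(y)\to0$ in $L^1$.

The field $\mathbf p$ is the discrete gradient of the cube averages of $\hat u_n$. So every limit $\hat u$ of $\hat u_n$ satisfies (A.13) almost surely.

To identify $\hat u$, let $F$ be a bounded vector field and solve the Neumann problem $\operatorname{div}(\tilde A_x\nabla\theta-F)=0$ in $H^1$. For bounded uniformly elliptic coefficients, such a solution has $\nabla\theta\in L^p$ for some $p>2$ (Meyers 1963, applied after reflection). By approximation we may use this $\theta$ in (A.13), and use $\hat u-u^*$ as a test function in the equation for $\theta$. This gives $\int F\cdot\nabla(\hat u-u^*)=0$. Thus $\hat u-u^*$ is constant, and the moment bounds give (A.14).

Finally, apply Lemma 1 to the functions $g_j(x)/L-h(x/L)$. Subtracting one function from all the $g_j$ does not change (A.5), so by approximation the lemma applies to $h\in L^2$. The left side of (2.2) is therefore at most

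$$n\,\mathrm E\big[\operatorname{var}\{g(x,z_{T(Lx)}/L)-h(x)-\hat u_n(x)\}\big].$$

By (A.6) the first term in the braces tends to $g_0$ in mean square. So (A.14) proves (2.2). ∎

### A.7 Proofs of the Corollary and Theorem 3

For the Corollary take $g(x,z)=V((x+z)/2)\cdot(x-z)$, so that $\nabla_1g(x,x)=V(x)$. Put

$$\Delta=\sum_i\{g(X_i,Z_{\pi(i)})-h(X_i)+h(Z_i)\}.$$

Exchanging the samples changes the sign of $\Delta$, so $\mathrm E[\Delta]=0$. By independence of the samples,

$$\mathrm{Var}(\Delta)\le\mathrm E[\mathrm{Var}(\Delta|\mathbf Z)]+\mathrm E[\mathrm{Var}(\Delta|\mathbf X)].$$

Both terms are $o(n)$ by Theorem 1, and the ordinary central limit theorem gives (2.5).

For Theorem 3, condition on $\mathbf X$ and $\mathbf Z$. The variables

$$I(S(Z_{\pi(i)})+\epsilon_i\le a)-I(Y_i\le a)$$

are then independent. Each has mean $g(X_i,Z_{\pi(i)})-g_0(X_i)$, and its second moment is the absolute value of that mean. By (2.4), the sum of the conditionally centered variables has second moment $O(n^{1-1/d})$. Combining this with (2.2) gives (3.1). Since $I(Y\le a)-g_0(X)$ and $h(X)$ are uncorrelated, the summands in (3.1) have variance (3.2). ∎

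## References

Ajtai, M., Komlós, J. and Tusnády, G. (1984) "On Optimal Matchings," *Combinatorica* **4**, 259-264.

Armstrong, S. N. and Smart, C. K. (2016) "Quantitative Stochastic Homogenization of Convex Integral Functionals," *Annales Scientifiques de l'École Normale Supérieure* **49**, 423-481.

Barthe, F. and Bordenave, C. (2013) "Combinatorial Optimization over Two Random Point Sets," *Séminaire de Probabilités XLV*; arXiv:1103.2734.

Caffarelli, L. A. (1992) "The Regularity of Mappings with a Convex Potential," *Journal of the American Mathematical Society* **5**, 99-104.

Caracciolo, S., Lucibello, C., Parisi, G. and Sicuro, G. (2014) "Scaling Hypothesis for the Euclidean Bipartite Matching Problem," *Physical Review E* **90**, 012118.

Caracciolo, S., Sicuro, G. and Sportiello, A. (2026) "Spanning Trees in the Assignment Problem: Two Theorems and Two Conjectures," arXiv:2608.22308.

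Cordero-Erausquin, D. (1999) "Sur le Transport de Mesures Périodiques," *Comptes Rendus de l'Académie des Sciences, Série I* **329**, 199-202.

Do, K. and Hall, P. (1992) "Distribution Estimation using Concomitants of Order Statistics, with Application to Monte Carlo Simulation for the Bootstrap," *Journal of the Royal Statistical Society, Series B* **54**, 595-607.

Goldman, M. and Huesmann, M. (2022) "A Fluctuation Result for the Displacement in the Optimal Matching Problem," *Annals of Probability* **50**; arXiv:2105.02915.

Goldman, M., Koch, L. and Trevisan, D. (2026) "Large-Scale Regularity Theory for Optimal $p$-Transport Maps and Application to Concentration in the Matching Problem," arXiv:2611.25660.

González-Sanz, A., Mordant, G. and Sheng, S. (2026) "Empirical Optimal Transport Potentials: Fast Rates and a Functional Central Limit Theorem," arXiv:2608.00649.

Hesterberg, T. "Multivariate Extensions of Nonlinear Control Variates and Concomitants of Order Statistics," manuscript.

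Holroyd, A. E., Janson, S. and Wästlund, J. (2020) "Minimal Matchings of Point Processes," arXiv:2012.07129.

Huesmann, M. and Sturm, K.-T. (2013) "Optimal Transport from Lebesgue to Poisson," *Annals of Probability* **41**, 2426-2478.

Jikov, V. V., Kozlov, S. M. and Oleinik, O. A. (1994) *Homogenization of Differential Operators and Integral Functionals*, Springer, Berlin.

Kitagawa, J., Mérigot, Q. and Thibert, B. (2019) "Convergence of a Newton Algorithm for Semi-Discrete Optimal Transport," *Journal of the European Mathematical Society* **21**, 2603-2651.

Kono, H. (2026) "Central Limit Theorems for Optimal Transport Functionals," arXiv:2610.27857.

Meyers, N. G. (1963) "An $L^p$-Estimate for the Gradient of Solutions of Second Order Elliptic Divergence Equations," *Annali della Scuola Normale Superiore di Pisa* **17**, 189-206.

Mordant, G. (2026) "A Central Limit Theorem for the Random Assignment Problem," arXiv:2608.05123.

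Tutte, W. T. (1948) "The Dissection of Equilateral Triangles into Equilateral Triangles," *Proceedings of the Cambridge Philosophical Society* **44**, 463-482.

Xu, Y. (2026) "Random Matching Between Distinct Distributions in Two Dimensions," arXiv:2610.40509.
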